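\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{GUE Statistics for a Cuernavaca Bus Model with Variable Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

The buses of Cuernavaca, Mexico, run without a timetable. Each driver learns when the bus ahead has passed and adjusts his speed to keep away from it. Krb\'alek and \v{S}eba~\cite{KS} recorded the arrivals at one stop and found that their spacings follow the Gaussian Unitary Ensemble (GUE). Baik, Borodin, Deift and Suidan~\cite{BBDS} accounted for this with a model in which $n$ buses make $N$ steps each in a time $T$, as Poisson processes of rate $1$ conditioned not to meet. They showed that the arrival times at a site $x$ form a Jacobi Unitary Ensemble. It follows that the local statistics tend to those of GUE when $n$, $x$ and $N$ grow proportionally.

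The Jacobi formula comes from the assumption of a constant rate. On an actual route the speed depends on the stretch of road, the hour and the driver. The purpose of this paper is to show that the GUE statistics survive such dependence. We let bus $i$ leave site $y$ at time $t$ at the rate
\[
a_y+b(i/n,\,y/N,\,t/T).
\]
The sequence $a_y$ is bounded and otherwise arbitrary, and $b$ is any function of bounded $C^2$ norm. We assume that the rates are bounded below and that $T=O(N)$. Neither term has to be small. When $b$ depends on its first argument the buses follow different laws, so that even the Karlin--McGregor formula is in general unavailable. In the scaling limit of~\cite{BBDS} we prove three things.
\begin{enumerate}
\item Take any subsequence along which the macroscopic profile of the arrivals converges in law. Conditionally on the limiting profile, at every time where its density is positive, the arrivals converge to the sine process (Theorem~\ref{main}).
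\item The empirical distribution of the unfolded spacings in a single run converges in probability to the Gaudin distribution (Theorem~\ref{spacing}). This needs no subsequence and no hypothesis on the profile.
\item If $b$ does not depend on the bus, every limiting profile is nonrandom (Theorem~\ref{identical}). The gap probabilities and the number variance then have their GUE limits, along the subsequences and at the times described in (1).
\end{enumerate}

Section~\ref{S2} defines the model and estimates the forces that the rest of the route exerts on the arrival times at $x$. Section~\ref{S3} treats the double scaling limit and ends with the spacing distribution and the number variance. Section~\ref{S4} is devoted to identical drivers.

Earlier bulk limit theorems for such paths vary the boundary conditions and keep the dynamics homogeneous. Gorin and Petrov~\cite{GP} allow general initial positions for walks conditioned never to collide. Borga, Boutillier, F\'eray and M\'eliot~\cite{BBFM} find the local limit of Poissonized Young tableaux of a dilated shape, which amounts to changing the terminal positions of rate $1$ buses. General boundary data for uniform lozenge tilings and for Brownian bridges are treated in~\cite{A,AH}. For site-dependent rates, Assiotis~\cite{As} obtains determinantal formulas and limit theorems in other regimes; see also~\cite{AN}. We know of no earlier sine limit for a general sequence $a_y$, even with $b=0$.

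Our proof uses loop equations, as in~\cite{J}, with moment estimates in the manner of~\cite{BMP}. Its main outside input is the theorem of Bourgade and Huang~\cite{BH} that the microscopic loop equations characterize the sine process. The main new step is Lemma~\ref{force}, which shows that the forces on nearby arrival times are nearly equal. It comes from writing the jump times as eigenvalues of the corners of a matrix~\cite{Ba,D} and integrating by parts on the unitary group. For a linear potential, identities of this kind are familiar from the Harish-Chandra--Itzykson--Zuber integral; see, for example,~\cite{BE}.

We do not compute the limiting profile. It need not exist along the full sequence, since the rates may depend on $N$, and we do not prove that it is nonrandom when the drivers differ. Our local limits are limits in law of point processes.

\section{Basic Model}\label{S2}

Let $N>n$ and $T>0$. Bus $i$, $1\le i\le n$, starts at the site $1-i$ and jumps from $y$ to $y+1$ at the rate $r_i(y,t)=a_y+b(i/n,y/N,t/T)$. The buses move independently. We condition them never to share a site during $[0,T]$, and to be at the sites $N+1-i$ at time $T$. The data $a$, $b$, $T$ may depend on $N$, but for a fixed $K$ we assume
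\begin{equation}\label{hyp}
|a_y|\le K,\qquad \|b\|_{C^2([0,1]\times[-1,1]\times[0,1])}\le K,\qquad r_i(y,t)\ge 1/K,\qquad T\le KN.
\end{equation}
The buses are observed at a site $x$, in the limit
\begin{equation}\label{scaling}
N\to\infty,\qquad n/N\to\nu>0,\qquad x/N\to\eta>0,\qquad \nu+\eta<1.
\end{equation}
The model of~\cite{BBDS} is the case $a_y=1$, $b=0$, in which $T$ only sets the unit of time. Throughout, $N$ is large and $C$ denotes constants independent of $N$.

Let $Ts_{i,y}$ be the time at which bus $i$ arrives at $y$, for $2-i\le y\le N+1-i$. The conditioning says that these variables lie in $(0,1)$ and satisfy $s_{i,y}<s_{i,y+1}<s_{i+1,y}$. A path has weight equal to the product of its jump rates times the exponential of minus its integrated rate. Hence the density on this polytope is proportional to
\[
\exp\sum_{i,y}\Big(\log r_i(y-1,Ts_{i,y})+\int_0^{Ts_{i,y}}\big(r_i(y,t)-r_i(y-1,t)\big)\,dt\Big).
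\]
For constant rates it is uniform, and we have the finitized bead process of~\cite{FFN}.

Put $L=N+n$ and $\lambda^m_\alpha=s_{n+1-\alpha,\,m+1-n}$, and call these entries \emph{free}. Complete them to an array $(\lambda^m_\alpha)_{1\le\alpha\le m\le L}$ by setting $\lambda^m_\alpha=0$ for $\alpha>n$ and $\lambda^m_\alpha=1$ for $\alpha\le m-N$. The constraints become $\lambda^{m+1}_\alpha\ge\lambda^m_\alpha\ge\lambda^{m+1}_{\alpha+1}$, so the array is a Gelfand--Tsetlin pattern. Its density is proportional to
\begin{equation}\label{density}
\exp\sum_{\text{free}}\big(\ell_m\lambda^m_\alpha+V^m_\alpha(\lambda^m_\alpha)\big),\qquad \ell_m=T(a_{m+1-n}-a_{m-n}),
\end{equation}
with $V^m_\alpha\in C^2[0,1]$. By \eqref{hyp}, the numbers $\ell_m$ and the functions $\varphi^m_\alpha=(V^m_\alpha)'$ satisfy
\begin{equation}\label{bounds}
|\ell_m+\dots+\ell_{m'}|\le CN,\qquad|\varphi^m_\alpha|\le C,\qquad
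|\varphi^m_\alpha(s)-\varphi^m_\beta(s')|\le C\Big(|s-s'|+\frac{|\alpha-\beta|}N\Big).
\end{equation}
The \emph{reflection} $(i,y,s)\mapsto(n+1-i,\,N-n+2-y,\,1-s)$ preserves the polytope, the form of the density and the bounds \eqref{bounds}. It exchanges rows $m$ and $L-m$.

We recall two classical facts. Write $A_m$ for the upper left $m\times m$ corner of a Hermitian matrix $A$, and $\lambda_\alpha(A_m)$ for its eigenvalues in decreasing order. Let $\Lambda$ be a $k\times k$ Hermitian matrix with eigenvalues $\lambda_\alpha$, not necessarily distinct, and let $U$ be Haar distributed on $U(k)$. Then the eigenvalues of the corners of $U\Lambda U^*$ are uniformly distributed on the polytope of patterns with top row $\lambda$; see~\cite{Ba} and~\cite[Section 3]{D}. Here ``uniformly'' refers to Lebesgue measure in the entries not forced by interlacing. By Weyl's dimension formula, the volume of the polytope is $\prod(\lambda_\alpha-\lambda_\beta)/(\beta-\alpha)$, the product being over $\alpha<\beta$ with $\lambda_\alpha\ne\lambda_\beta$.

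Fix a row $k<L$, with free entries $s_1<\dots<s_d$. Let $\Lambda$ be the diagonal matrix formed by $s_1,\dots,s_d$ followed by the other entries of the row. Let $R$ be the diagonal matrix with $R_{mm}=\ell_m+\dots+\ell_k$, so that $\|R\|\le CN$. Define
\begin{equation}\label{H}
H(A)=\Tr RA+\sum_{m\le k}\ \sum_{\alpha\text{ free}}V^m_\alpha(\lambda_\alpha(A_m)),\qquad
f(s)=\int_{U(k)}e^{H(U\Lambda U^*)}\,dU.
\end{equation}
Let $\tilde f(s)$ be the same integral for row $L-k$ of the reflected pattern, with the terms of \eqref{density} that belong to that row omitted.

\begin{lemma}\label{marginal}
The free entries of row $k$ have density proportional to
\begin{equation}\label{jacobi}
\prod_{i<j}(s_j-s_i)^2\prod_js_j^{p}(1-s_j)^{q}\;e^{\Psi(s)},\qquad p=p_k=|k-n|,\quad q=q_k=|k-N|,
\end{equation}
where $\Psi=\log f+\log\tilde f$. The function $\Psi$ is Lipschitz, with $|\partial_j\Psi|\le CN$.
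\end{lemma}

\begin{proof}
Integrate the factors of \eqref{density} with $m\le k$ over the rows $m<k$. By the facts just recalled, the result is a constant times
\[
\prod_{i<j}(s_j-s_i)\prod_js_j^{(k-n)_+}(1-s_j)^{(k-N)_+}f(s).
\]
By reflection, the rows $m>k$ give the same expression with $\tilde f$ in place of $f$ and with exponents $(n-k)_+$ and $(N-k)_+$. This proves \eqref{jacobi}.

Increasing $s_j$ by $\epsilon$ adds to $U\Lambda U^*$ a positive semidefinite matrix of trace $\epsilon$. The eigenvalues of each corner then increase, by at most $\epsilon$ in total. So $H$ changes by at most $CN\epsilon$. The same applies to $\tilde f$.
\end{proof}

The bound on $\partial_j\Psi$ already keeps the entries apart. Call row $k$ \emph{regular} if $p_k,q_k\ge2$; at most six rows are not regular. For a regular row set
\[
W=\sum_{i\ne j}\frac1{(s_i-s_j)^2},\quad B=\sum_j\frac1{s_j},\quad B'=\sum_j\frac1{1-s_j},\quad
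\theta_k=1+\frac{W^{1/2}+p^{1/2}B+q^{1/2}B'}{N^{3/2}}.
\]
Jensen's inequality, applied to the gaps between $s_i$ and $s_j$, gives
\begin{equation}\label{jensen}
s_j-s_i\ge(j-i)^{3/2}W^{-1/2},\qquad i<j.
\end{equation}

\begin{lemma}\label{repulsion}
For every regular row, $\E\,\theta_k^2\le C(N/p_k+N/q_k)$.
\end{lemma}

\begin{proof}
Let $Y_j=\sum_{i\ne j}(s_j-s_i)^{-1}$ and $h_j=p/s_j-q/(1-s_j)+\partial_j\Psi$. Integration by parts in \eqref{jacobi} gives
\begin{equation}\label{ibp}
\E\sum_j\big(\partial_jX_j+(2Y_j+h_j)X_j\big)=0.
\end{equation}
For all the vector fields $X$ that we use, the terms are integrable and there is no boundary contribution. Indeed, $X$ has at most simple poles on the faces, where the density vanishes to second order.

Take $X_j=(1-s_j)B$. Since $\sum_j2(1-s_j)Y_j=-d(d-1)$ and $\sum_js_j^{-2}\le B^2$, we obtain $(p-1)\E B^2\le CN^2\,\E B$. Hence $\E B^2\le CN^4/p^2$, and by symmetry $\E B'^2\le CN^4/q^2$.

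Next take $X_j=Y_j$. We have $\sum_j\partial_jY_j=-W$ and $\sum_jY_j^2=W$. Also
\[
\sum_j\frac{Y_j}{s_j}=-\sum_{i<j}\frac1{s_is_j}\ge-B^2,\qquad\sum_j\frac{Y_j}{1-s_j}\le B'^2.
\]
Thus $\E W\le p\,\E B^2+q\,\E B'^2+CN^{3/2}(\E W)^{1/2}$. As $p\le N$, this gives $\E W\le CN^4(1/p+1/q)$, and the lemma follows.
\end{proof}

From now on $k=n+x-1$. Then $d=n$, the $s_j=s_{j,x}$ are the scaled arrival times at $x$, and $p=x-1$ and $q=N-n-x+1$ are of order $N$. Put
\begin{equation}\label{D}
\mu_N=\frac1N\sum_j\delta_{s_j},\qquad D_N=\theta_k+\frac1N\sum_{m\text{ regular}}\E[\theta_m\mid s].
\end{equation}
Lemma~\ref{repulsion} and Minkowski's inequality show that $\E D_N^2\le C$. For $\tau\in(0,1)$, $0<\delta\le\delta'\le1$ and a measure $\mu$, write $I=[\tau-\delta,\tau+\delta]$ and
\[
\Gamma(\mu)=\int_{|s-\tau|>\delta'}\frac{d\mu(s)}{|s-\tau|},\qquad
\mathcal E(\mu)=\mu(I)^{1/2}+\Big(\frac{1+\mu(I)/\delta'}{1+\Gamma(\mu)}\Big)^{1/2}.
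\]
Observe that
\begin{equation}\label{small}
\lim_{\delta'\to0}\lim_{\delta\to0}\mathcal E(\mu)=0\qquad\text{if}\quad\mu(\{\tau\})=0\quad\text{and}\quad\int\frac{d\mu(s)}{|s-\tau|}=\infty.
\end{equation}

\begin{lemma}\label{force}
There are real functions $g_j(s)$ such that $|\partial_j\Psi-g_j|\le C$ and, for every $i$,
\begin{equation}\label{force1}
\sum_{j\ne i}\Big|\frac{g_j-g_i}{s_j-s_i}\Big|\le CN^2D_N.
\end{equation}
Moreover, if $J=\{j:s_j\in I\}$ and $i\in J$, then
\begin{equation}\label{force2}
\sum_{j\in J\setminus\{i\}}\Big|\frac{g_j-g_i}{s_j-s_i}\Big|\le CN^2D_N\,\mathcal E(\mu_N),
\end{equation}
with $C$ independent of $\tau,\delta,\delta'$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat $\log f$ in place of $\Psi$. Since $n\le k\le N$, we have $\Lambda=\operatorname{diag}(s_1,\dots,s_n,0,\dots,0)$. Let $A=U\Lambda U^*$, let $u_j$ be the columns of $U$, and write $X_{ij}=u_i^*Xu_j$ for any matrix $X$. Let $\langle\cdot\rangle$ be the average over $U$ with weight $e^{H(A)}/f$. Under this average the eigenvalues of the corners have the conditional law of the rows $m\le k$ given $s$. Thus
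\[
\Theta=\frac1N\sum_{m\le k\text{ regular}}\theta_m\qquad\text{satisfies}\qquad\langle\Theta\rangle\le D_N.
\]

\emph{Derivatives of $H$.} Put $V^m_\alpha=V^m_n$ for $\alpha>n$, extend these functions to be $C^2$ near $0$, and let the sum in \eqref{H} run over all $\alpha\le m$. This only adds a constant to $H(U\Lambda U^*)$. Call $U$ \emph{good} if the free entries of each row are distinct. Near a good point, the $m$th term of the sum is $\Tr V(A_m)$ for a single $C^2$ function $V$. Let $v^m_\alpha$ be orthonormal eigenvectors of $A_m$, padded with zeros. The gradient of $H$ is
\[
\widehat M=R+\sum_{m\le k}\sum_\alpha\varphi^m_\alpha(\lambda^m_\alpha)\,v^m_\alpha v^{m*}_\alpha.
\]
Let $M$ be the same expression with the sum restricted to regular rows. Then $\|M\|,\|\widehat M\|\le CN$ and $\|\widehat M-M\|\le C$. By dominated convergence $\partial_j\log f=\langle\widehat M_{jj}\rangle$, so we take $g_j=\langle M_{jj}\rangle$.

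By the Daleckii--Krein formula~\cite[Section V.3]{Bh}, the derivative of $M$ in a direction $X$ is
\[
\sum_{m\le k\text{ regular}}\ \sum_{\alpha,\beta}\kappa^m_{\alpha\beta}\,v^m_\alpha v^{m*}_\alpha Xv^m_\beta v^{m*}_\beta,\qquad
\kappa^m_{\alpha\beta}=\frac{\varphi^m_\alpha(\lambda^m_\alpha)-\varphi^m_\beta(\lambda^m_\beta)}{\lambda^m_\alpha-\lambda^m_\beta},
\]
where the quotient means $(\varphi^m_\alpha)'(\lambda^m_\alpha)$ for equal eigenvalues. It will enter through the matrices
\[
Q^{(j)}=\sum_{m\le k\text{ regular}}\ \sum_{\alpha,\beta}\kappa^m_{\alpha\beta}\,|u_j^*v^m_\beta|^2\,v^m_\alpha v^{m*}_\alpha.
\]
We claim that for any set $J\subset\{1,\dots,n\}$ and any numbers $|c_j|\le1$,
\begin{equation}\label{Q}
\Big\|\sum_{j\in J}c_jQ^{(j)}\Big\|\le CN^2\Theta\,(|J|/N)^{1/2}.
\end{equation}
Fix a regular row $m$ and put $y_\beta=\sum_{j\in J}|u_j^*v^m_\beta|^2$. Then $0\le y_\beta\le1$ and $\sum_\beta y_\beta\le|J|$. It is enough to show that $\sum_\beta|\kappa^m_{\alpha\beta}|y_\beta\le C\theta_m(N|J|)^{1/2}$ for every $\alpha$. Write $\bar\alpha=\min(\alpha,n)$. By \eqref{bounds},
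\[
|\kappa^m_{\alpha\beta}|\le C+C\frac{|\bar\alpha-\bar\beta|}{N|\lambda^m_\alpha-\lambda^m_\beta|},
\]
the fraction being absent if $\bar\alpha=\bar\beta$. The constant contributes at most $C|J|$ to the sum. For $\beta\le n$, inequality \eqref{jensen} for row $m$ bounds the fraction by $\theta_mN^{1/2}|\bar\alpha-\beta|^{-1/2}$, and $\sum_{\beta\ne\bar\alpha}|\bar\alpha-\beta|^{-1/2}y_\beta\le C|J|^{1/2}$. For $\alpha<n<\beta$, the fraction is $(n-\alpha)/(N\lambda^m_\alpha)\le B/N\le\theta_m(N/p_m)^{1/2}$, with $B$ taken in row $m$. These $\beta$ have total weight at most $\min(p_m,|J|)\le(p_m|J|)^{1/2}$. This proves \eqref{Q}.

\emph{Integration by parts.} For skew-Hermitian $Z$, let $\partial_Z$ be the derivative along $t\mapsto Ue^{tZ}$. If $F$ is a polynomial in the $M_{ij}$, then
\begin{equation}\label{haar}
\langle\partial_ZF+F\,\partial_ZH\rangle=0.
\end{equation}
This follows from the invariance of Haar measure, once we check that the points that are not good cause no harm. Fix $N$ and $s$. Two adjacent free entries of a row $m<k$ enclose a free entry of row $m-1$. So by the uniform law, the Haar measure of the event that the smallest such gap is at most $\epsilon$ is $O(\epsilon^2)$. The eigenvalues are Lipschitz in $t$, and a union bound over a grid of mesh $\epsilon$ shows that for almost every $U$ the whole curve $Ue^{tZ}$, $0\le t\le1$, is good. Furthermore $\partial_Z(Fe^H)$ is bounded by a constant times the reciprocal of the smallest gap, which is integrable. Integrating it along the curve and then over $U$ gives \eqref{haar}.

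By linearity \eqref{haar} extends to $Z=e_le_j^*$, with $j\ne l$ and $j,l\le n$. For this choice $\partial_Zu_j=u_l$ and $\partial_Zu_l^*=-u_j^*$, while the other $u_i$ and $u_i^*$ have derivative zero. Thus $\partial_ZA=(s_j-s_l)u_lu_j^*$ and, for $i\ne j,l$,
\begin{align*}
\partial_ZH&=(s_j-s_l)\widehat M_{jl},&\partial_ZM_{lj}&=M_{ll}-M_{jj}+(s_j-s_l)Q^{(j)}_{ll},\\
\partial_ZM_{ij}&=M_{il}+(s_j-s_l)Q^{(j)}_{il},&\partial_ZM_{li}&=-M_{ji}+(s_j-s_l)Q^{(l)}_{ji}.
\end{align*}
Put $\sigma_{ij}=\langle|M_{ij}|^2\rangle$. The choices $F=M_{lj}$ and $F=M_{ij}M_{li}$ give
\begin{align}
\frac{g_j-g_l}{s_j-s_l}&=\big\langle M_{lj}\widehat M_{jl}+Q^{(j)}_{ll}\big\rangle,\label{ward1}\\
\sigma_{ij}-\sigma_{il}&=(s_j-s_l)\big\langle M_{ij}\widehat M_{jl}M_{li}+Q^{(j)}_{il}M_{li}+M_{ij}Q^{(l)}_{ji}\big\rangle.\label{ward2}
\end{align}

\emph{Summation.} For any set $J$ let $\sigma(J)=\sum_{j\in J\setminus\{i\}}\sigma_{ij}$, and note that $\sigma(J)\le CN^2$. By \eqref{ward1} with $l=i$, the Cauchy--Schwarz inequality and \eqref{Q},
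\begin{equation}\label{sum}
\sum_{j\in J\setminus\{i\}}\Big|\frac{g_j-g_i}{s_j-s_i}\Big|\le CN\sigma(J)^{1/2}+CN^2D_N(|J|/N)^{1/2}.
\end{equation}
Taking $J=\{1,\dots,n\}$ proves \eqref{force1}.

Now let $J$ and $i$ be as in \eqref{force2}. Divide \eqref{ward2} by $|s_l-\tau|$, and sum over $j\in J\setminus\{i\}$ and over all $l$ with $|s_l-\tau|>\delta'$. The left side is at least $N\Gamma(\mu_N)\sigma(J)-CN^2|J|/\delta'$. On the right,
\[
\frac{s_j-s_l}{|s_l-\tau|}=\frac{s_j-\tau}{\delta'}\cdot\frac{\delta'}{|s_l-\tau|}-\operatorname{sgn}(s_l-\tau)
\]
is a sum of two products $c_jc'_l$ with $|c_j|,|c_l'|\le1$. Regard $c$ and $c'$, extended by zero, as diagonal matrices in the basis $(u_j)$. Each product contributes the average of the $(i,i)$ entry of
\[
Mc\widehat Mc'M+\Big(\sum_jc_jQ^{(j)}\Big)c'M+Mc\Big(\sum_lc_l'Q^{(l)}\Big),
\]
which is at most $CN^3D_N$ in modulus, by \eqref{Q}. Together with $\sigma(J)\le CN^2$, this gives
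\[
(1+\Gamma(\mu_N))\,\sigma(J)\le CN^2D_N\big(1+\mu_N(I)/\delta'\big).
\]
Inserting this into \eqref{sum} proves \eqref{force2}.
\end{proof}

\section{The Double Scaling Limit}\label{S3}

The arrivals near the time $\tau T$ are described by the point process $\xi_N^\tau=\sum_j\delta_{N(s_j-\tau)}$, considered in the vague topology. To unfold them we estimate the density from the arrivals themselves. Fix any sequence $\epsilon_N\to0$ with $N\epsilon_N\to\infty$, and put
\[
m_N(z)=\int\frac{d\mu_N(s)}{s-z},\qquad\rho_N(\tau)=\frac1\pi\im m_N(\tau+\ii\epsilon_N).
\]
For a finite measure $\mu$ on $[0,1]$ define $m(z)$ in the same way, and let
\[
\rho(\tau)=\limsup_{\epsilon\downarrow0}\frac1\pi\im m(\tau+\ii\epsilon).
\]
If $\mu$ has a density, then $\rho$ agrees with it almost everywhere, and at each of its points of continuity. The \emph{sine process of intensity $\rho$} is the determinantal process with kernel $\sin\pi\rho(u-u')/\pi(u-u')$. We write $\mathcal K$ for this kernel when $\rho=1$. By compactness, every subsequence of $(\mu_N)$ has a further subsequence that converges in law.

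\begin{theorem}\label{main}
Assume \eqref{hyp} and \eqref{scaling}, and restrict $N$ to a subsequence along which $\mu_N$ converges in law to a possibly random measure $\mu$. Then $\mu$ is almost surely absolutely continuous. For any distinct $\tau_1,\dots,\tau_l\in(0,1)$, the vectors
\[
\big(\mu_N,\ (\xi_N^{\tau_\alpha},\rho_N(\tau_\alpha))_{\alpha\le l}\big)
\]
are tight, and every limit point $(\mu,(\xi^\alpha,\rho^\alpha)_{\alpha\le l})$ has the following property. Conditionally on $\mu$, the processes $\xi^\alpha$ for which $\rho(\tau_\alpha)>0$ are independent sine processes of intensities $\rho(\tau_\alpha)$, and for these indices $\rho^\alpha=\rho(\tau_\alpha)<\infty$.
\end{theorem}

We proceed in three steps: (a) we derive a loop equation whose coefficients are almost constant near $\tau$; (b) we identify the coefficients on the macroscopic scale and deduce Theorem~\ref{main}; (c) we turn to the spacing distribution and the number variance.

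\medskip
(a) For an analytic function $S$, write $S[z,z',z']=\partial_{z'}\frac{S(z)-S(z')}{z-z'}$. We have
\begin{equation}\label{dd}
m_N[z,z',z']=\frac1N\sum_j\frac1{(s_j-z)(s_j-z')^2},\qquad|m_N[z,z',z']|\le\frac{|m_N(z')|}{|\im z\,\im z'|}.
\end{equation}
Let $G$ be a smooth function of finitely many values of $m_N$ at nonreal points. We list these points together with their conjugates as $z_1,z_2,\dots$, and write $\partial_\beta G$ for the Wirtinger derivative with respect to $m_N(z_\beta)$. Apply \eqref{ibp} with $X_j=G/(s_j-z)$. Since $\sum_j2Y_j/(s_j-z)-\sum_j(s_j-z)^{-2}=-N^2m_N(z)^2$, we get
\begin{equation}\label{loop}
\E\Big[P_N(z)G+\frac1{N^2}\sum_\beta\partial_\beta G\;m_N[z,z_\beta,z_\beta]\Big]=0,\qquad
P_N(z)=m_N(z)^2-\frac1{N^2}\sum_j\frac{h_j}{s_j-z}.
\end{equation}

\begin{lemma}\label{quadratic}
For $\tau\in(0,1)$ there are real random variables $\gamma_{1,N}$ and $\gamma_{0,N}$, with $|\gamma_{1,N}|\le C$ and $|\gamma_{0,N}|\le CD_N$, such that the following holds. Let $c\ge1$ and $z=\tau+\zeta$, where $|\zeta|\le c|\im\zeta|$ and $1/(cN)\le|\zeta|\le\frac12\min(\tau,1-\tau)$. Then for all $0<\delta\le\delta'\le1$,
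\begin{equation}\label{approx}
\big|P_N(z)-m_N(z)^2-\gamma_{1,N}m_N(z)-\gamma_{0,N}\big|\le CD_N\min\big(1,\ |\zeta|/\delta+\mathcal E(\mu_N)\big).
\end{equation}
Moreover $\E|m_N(z)|^4+\E|P_N(z)|^2\le C$. The constants may depend on $c$, and are uniform for $\tau$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
Let $s_*$ be the arrival time nearest to $\tau$, so that $|s_j-s_*|\le2|s_j-\tau|$ for all $j$, and let $g_*$ be the corresponding $g_j$. Put
\[
v(z)=\frac1N\Big(\frac pz-\frac q{1-z}\Big),\qquad v_0(z)=\frac1{N^2}\Big(\frac{pB}z+\frac{qB'}{1-z}\Big).
\]
Partial fractions and Lemma~\ref{force} give
\[
P_N(z)=m_N(z)^2-\Big(v(z)+\frac{g_*}N\Big)m_N(z)+v_0(z)-\frac1{N^2}\sum_{j\ne*}\frac{g_j-g_*}{s_j-z}+O\Big(\frac1{N^2}\sum_j\frac1{|s_j-z|}\Big).
\]
Define
\[
\gamma_{1,N}=-v(\tau)-\frac{g_*}N,\qquad\gamma_{0,N}=v_0(\tau)-\frac1{N^2}\sum_{j\ne*}\frac{g_j-g_*}{s_j-\tau}.
\]
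They obey the stated bounds, by $|g_*|\le CN$, $B+B'\le CND_N$ and \eqref{force1}. With $\omega_j=|\zeta|/|s_j-z|$, the left side of \eqref{approx} is at most
\[
\frac CN\sum_j\omega_j+CD_N|\zeta|+\frac2{N^2}\sum_{j\ne*}\Big|\frac{g_j-g_*}{s_j-s_*}\Big|\,\omega_j.
\]
We always have $\omega_j\le c$. Since $|s_j-\tau|\le(1+c)|s_j-z|$, we also have $\omega_j\le C|\zeta|/\delta$ for $j\notin J$. If $J$ is nonempty, it contains the index $*$. Hence \eqref{approx} follows from \eqref{force1} and \eqref{force2}.

Finally take $G=m_N(\bar z)^2$ in \eqref{loop}. By \eqref{dd} and \eqref{approx},
\[
\E|m_N(z)|^4\le C\,\E\big[|m_N(z)|^3+D_N|m_N(z)|^2\big].
\]
As $\E D_N^2\le C$, H\"older's inequality bounds the fourth moment. The bound for $P_N$ then follows from \eqref{approx}.
\end{proof}

\medskip
(b) A \emph{Nevanlinna function} is an analytic map $S$ of the upper half-plane into its closure, extended by $S(\bar w)=\overline{S(w)}$. It has a representation
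\[
S(w)=c_0+c_1w+\int\Big(\frac1{u-w}-\frac u{1+u^2}\Big)d\xi(u),\qquad c_0\in\mathbb R,\quad c_1\ge0.
\]
It satisfies the inequality in \eqref{dd}, and $|S(w)|\le C|S(\ii)|$ for $w$ in a compact set. It is called \emph{particle-generated} if $\xi$ is a locally finite sum of unit masses. Locally uniform limits of particle-generated functions are particle-generated, and the measures $\xi$ converge vaguely~\cite[Lemma 2.1]{BH}. We use the case $\beta=2$ of~\cite[Theorem 1.5]{BH}:

\begin{quote}
\emph{Let $S$ be a random particle-generated Nevanlinna function whose values have finite moments of all orders. Suppose that for all $j\ge0$ and all nonreal $w,w_1,\dots,w_j$, the monomial $G=S(w_1)\cdots S(w_j)$ satisfies}
\begin{equation}\label{BH}
\E\Big[(S(w)^2+1)G+\sum_\beta\partial_\beta G\;S[w,w_\beta,w_\beta]\Big]=0,
\end{equation}
\emph{where $\partial_\beta G=\prod_{\alpha\ne\beta}S(w_\alpha)$. Then $\xi$ is the sine process of intensity $1/\pi$.}
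\end{quote}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\tau=\tau_1$. The function $S_N^\alpha(w)=m_N(\tau_\alpha+w/N)$ is particle-generated, with measure $\xi_N^{\tau_\alpha}$. Consider jointly
\[
\mu_N,\ \ D_N,\ \ \gamma_{1,N},\ \ \gamma_{0,N},\ \ (S_N^\alpha)_\alpha,\ \ P_N(\tau+\cdot/N),\ \ m_N(\tau+\ii\epsilon_N),\ \ P_N(\tau+\ii\epsilon_N),\ \ (P_N(\tau+\ii\epsilon))_\epsilon,
\]
where $\epsilon$ runs over the small positive rationals. By Lemma~\ref{quadratic} this family is tight, the analytic functions being given the locally uniform topology. Applied to each $\tau_\alpha$, this proves the tightness in the theorem. Given a limit point as in the theorem, pass to a further subsequence along which the family converges in law. Denote the limits by
\[
\mu,\ \ D,\ \ \gamma_1,\ \ \gamma_0,\ \ (S^\alpha)_\alpha,\ \ P(\cdot),\ \ Z,\ \ P_0,\ \ (P_\epsilon)_\epsilon.
\]
By Skorokhod's theorem we may suppose that the convergence is almost sure. Write $S=S^1$, and let
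\[
\mathcal G=\sigma(\mu,S^2,\dots,S^l),\qquad\mathcal F=\sigma(\mathcal G,S,Z).
\]

\emph{Absolute continuity.} Let $E$ be a finite union of disjoint open intervals. The gaps $s_{j+1}-s_j$ contained in $E$ have total length at most $|E|$. By H\"older's inequality their number is at most $W^{1/3}|E|^{2/3}\le N(D_N|E|)^{2/3}$. Hence $\mu(E)\le(D|E|)^{2/3}$, and $\mu$ is absolutely continuous. In particular $\mathcal E(\mu_N)\to\mathcal E(\mu)$, so \eqref{approx} passes to the limit.

Let $\Omega$ be the event $\rho(\tau)>0$, which depends only on $\mu$. If $\int d\mu(s)/|s-\tau|$ is finite, then $\rho(\tau)=0$ by dominated convergence. So \eqref{small} applies on $\Omega$, and \eqref{approx} yields
\begin{equation}\label{exact}
P(w)=S(w)^2+\gamma_1S(w)+\gamma_0,\qquad P_0=Z^2+\gamma_1Z+\gamma_0\qquad\text{on }\Omega.
\end{equation}

\emph{The coefficients.} In \eqref{loop} take $z=\tau+\ii\epsilon$ or $z=\tau+\ii\epsilon_N$. Let $G$ be a smooth, compactly supported function of $m_N(\tau+\ii\epsilon_N)$ and of finitely many values of $m_N$ and of the $S_N^\alpha$ at fixed points. For each point $z_\beta$ involved, $N^2|\im z\,\im z_\beta|\to\infty$. So by \eqref{dd} the second term of \eqref{loop} tends to zero. The variables $P_N(z)$ are bounded in $L^2$, and the limits of the arguments of $G$ generate $\mathcal F$. Therefore
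\[
\E[P_\epsilon\mid\mathcal F]=0,\qquad\E[P_0\mid\mathcal F]=0.
\]
Consider the real polynomial $\Pi(u)=u^2+\E[\gamma_1\mid\mathcal F]\,u+\E[\gamma_0\mid\mathcal F]$. Conditioning the limit of \eqref{approx} on $\mathcal F$ gives
\[
|\Pi(m(\tau+\ii\epsilon))|\le C\,\E[D\mid\mathcal F]\,\big(\epsilon/\delta+\mathcal E(\mu)\big).
\]
Almost surely this holds for all rational $\delta\le\delta'$ and all small rational $\epsilon$, and then for all small $\epsilon$ by continuity. By \eqref{small}, $\Pi(m(\tau+\ii\epsilon))\to0$ on $\Omega$ as $\epsilon\to0$. Thus $m(\tau+\ii\epsilon)$ stays bounded, and its limit points are roots of $\Pi$ in the closed upper half-plane. One of them has imaginary part $\pi\rho(\tau)>0$. Since $\Pi$ is real, it is the only one. Hence $m(\tau+\ii\epsilon)$ converges to a number $m_0+\ii\pi\rho(\tau)$, where $m_0$ is real and depends only on $\mu$, and
\begin{equation}\label{Pi}
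\Pi(u)=(u-m_0)^2+\pi^2\rho(\tau)^2\qquad\text{on }\Omega.
\end{equation}
By \eqref{exact} we also have $\Pi(Z)=0$ on $\Omega$. As $\im Z\ge0$, this gives $\rho^1=\im Z/\pi=\rho(\tau)$.

\emph{The microscopic equation.} Now take $z=\tau+w/N$ and $G=G_1G_2$ in \eqref{loop}, with both factors smooth and compactly supported. Let $G_1$ depend on values $S_N^1(w_\beta)$, and $G_2$ on values of $m_N,S_N^2,\dots,S_N^l$ at fixed points. The terms in which $G_2$ is differentiated tend to zero. For a fixed point $z'$ this follows from \eqref{dd}. For $z'=\tau_\alpha+w'/N$ with $\alpha\ge2$, the distance $|z-z'|$ is bounded below, so
\[
|m_N[z,z',z']|\le C\big(|m_N(z)|+|m_N(z')|+|m_N'(z')|\big)\le CN\big(|m_N(z)|+|m_N(z')|\big).
\]
In the remaining terms, $N^{-2}m_N[z,z_\beta,z_\beta]=S_N^1[w,w_\beta,w_\beta]$. Lemma~\ref{quadratic} provides uniform integrability, and we obtain
\[
\E\Big[P(w)G_1+\sum_\beta\partial_\beta G_1\;S[w,w_\beta,w_\beta]\ \Big|\ \mathcal G\Big]=0.
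\]
On $\Omega$ we may replace $P(w)$ by $\Pi(S(w))$, using \eqref{exact} and conditioning first on $\mathcal F$.

We now work on $\Omega$, under a regular conditional law given $\mathcal G$. Almost surely $S(\ii)$ has a finite fourth moment under this law, and the identity with $\Pi(S(w))$ holds for a countable dense family of points and test functions. By dominated convergence it holds for all of them. By \eqref{Pi}, the particle-generated function
\[
\widetilde S(w)=\frac{S\big(w/\pi\rho(\tau)\big)-m_0}{\pi\rho(\tau)}
\]
therefore satisfies \eqref{BH} for all smooth, compactly supported $G$.

To reach monomials, let $\chi\ge0$ be a smooth cutoff equal to $1$ near $0$. For $j\ge3$ use
\[
G=\widetilde S(\bar w)^2\,|\widetilde S(w)|^{2j-4}\,\chi\big(|\widetilde S(w)|^2/t\big).
\]
Its derivatives are at most $C_j|\widetilde S(w)|^{2j-3}$, uniformly in $t$. Using the inequality in \eqref{dd} and letting $t\to\infty$, we find that the moment of order $2j$ of $|\widetilde S(w)|$ is at most $C_{j,w}$ times the moment of order $2j-2$. So all moments are finite, and by dominated convergence \eqref{BH} holds for monomials.

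The theorem of Bourgade and Huang now shows that the poles of $\widetilde S$ form a sine process of intensity $1/\pi$. Hence, on $\Omega$, the conditional law of $\xi^1$ given $\mu,\xi^2,\dots,\xi^l$ is the sine process of intensity $\rho(\tau_1)$. The same holds for every index, which proves the theorem.
\end{proof}

\medskip
(c) The Gaudin distribution has distribution function
\[
F_{\rm G}(u)=1+\frac d{du}\det(1-\mathcal K)_{L^2(0,u)}.
\]
It is the law of the gap that follows a typical point of the sine process of intensity $1$. The unfolded spacings of the buses are
\[
\varDelta_j=N\rho_N(s_j)(s_{j+1}-s_j),\qquad1\le j<n.
\]

\begin{theorem}\label{spacing}
Assume \eqref{hyp} and \eqref{scaling}, and let $\epsilon_N\to0$ with $N\epsilon_N\to\infty$. Then
\[
\sup_{u\ge0}\Big|\frac1n\#\{j:\varDelta_j\le u\}-F_{\rm G}(u)\Big|\longrightarrow0\qquad\text{in probability}.
\]
\end{theorem}

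\begin{proof}
Since $F_{\rm G}$ is a continuous distribution function, it suffices to show that $n^{-1}\sum_j\phi(\varDelta_j)\to\bar\phi:=\int\phi\,dF_{\rm G}$ in probability for continuous $\phi$ of compact support. It is enough to do so along subsequences on which $\mu_N$ converges in law. The arrival times are functions of $\mu_N$, so we may suppose that $\mu_N\to\mu$ almost surely.

Choose a continuous $\chi\ge0$ supported in $[-1,1]$ with $\int\chi=1$, and put
\[
X_N(\tau)=\sum_{j<n}\chi(N(s_j-\tau))\,\phi(\varDelta_j),\qquad X_N^0(\tau)=\sum_{j\le n}\chi(N(s_j-\tau)).
\]
Their integrals over $\mathbb R$ are $N^{-1}\sum_j\phi(\varDelta_j)$ and $n/N$. Both functions are bounded by $C\im m_N(\tau+\ii/N)$. Fix a compact interval $E\subset(0,1)$ and set
\[
\widehat X_N(\tau)=\mathbf 1_{\{\rho(\tau)>0\}}\big(X_N(\tau)-\rho(\tau)\bar\phi\big).
\]
By Lemma~\ref{quadratic}, Theorem~\ref{main} and Fatou's lemma, $\E\rho(\tau)^4$ and $\E\widehat X_N(\tau)^4$ are bounded uniformly for $\tau\in E$.

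Apply Theorem~\ref{main} at two times $\tau\ne\tau'$. We may append $\mu$ and any measurable functions of $\mu$ to the vector there, as they do not depend on $N$. Since $|(\log\rho_N)'|\le1/\epsilon_N$, the ratio $\rho_N(s_j)/\rho_N(\tau)$ tends to $1$ uniformly for $|s_j-\tau|\le1/N$. So in any joint limit, on the event $\rho(\tau)>0$, the variable $X_N(\tau)$ becomes
\[
\sum_j\chi(x_j)\,\phi\big(\rho(\tau)(x_{j+1}-x_j)\big),
\]
where $(x_j)$ is conditionally a sine process of intensity $\rho(\tau)$. The conditional mean of this sum is $\rho(\tau)\bar\phi$. By conditional independence and uniform integrability, $\E\widehat X_N(\tau)\widehat X_N(\tau')\to0$. Integrating over $E\times E$ shows that $\int_E\widehat X_N\to0$ in $L^2$.

The same argument applies to $X_N^0$. With $E_+=\{\tau\in E:\rho(\tau)>0\}$, we thus have
\[
\int_{E_+}X_N\to\mu(E)\bar\phi,\qquad\int_{E_+}X_N^0\to\mu(E)\qquad\text{in probability}.
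\]
The integral of $|X_N|$ over the complement of $E_+$ is at most $\|\phi\|_\infty\big(n/N-\int_{E_+}X_N^0\big)$, which tends to $\|\phi\|_\infty(\nu-\mu(E))$. As $E$ increases to $(0,1)$ we have $\mu(E)\to\nu$, because $\mu$ has no atoms. Hence $N^{-1}\sum_j\phi(\varDelta_j)\to\nu\bar\phi$, as required.
\end{proof}

\begin{corollary}
Assume \eqref{hyp} and \eqref{scaling}. Suppose that along a subsequence $\mu_N$ converges in law to a nonrandom $\mu$, and let $\tau\in(0,1)$ satisfy $\rho(\tau)>0$. Let $\mathcal N_u$ be the number of $s_j$ in $[\tau,\tau+u/(N\rho(\tau))]$. Then for each $u>0$, along that subsequence,
\[
\mathbb P(\mathcal N_u=0)\to\det(1-\mathcal K)_{L^2(0,u)},\qquad
\operatorname{Var}\mathcal N_u\to u-\int_0^u\!\!\int_0^u\mathcal K(v,v')^2\,dv\,dv'.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $\mathcal N_u$ converges in law to the number of points in $[0,u]$ of the sine process of intensity $1$. Since $\mathcal N_u\le C\im m_N(\tau+\ii/N)$, its fourth moment is bounded by Lemma~\ref{quadratic}. So its first two moments converge.
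\end{proof}

\section{Identical Drivers}\label{S4}

We finally consider rates that depend on the site and on the time, but are the same for all buses. In this case no conditioning on the profile is needed.

\begin{theorem}\label{identical}
Assume \eqref{hyp} and \eqref{scaling}, and suppose that $b$ does not depend on its first argument. Then for every $\tau\in(0,1)$,
\[
\operatorname{Var}\#\{j:s_j\le\tau\}\le n/4.
\]
Consequently every subsequential limit $\mu$ of $\mu_N$ is nonrandom. Along the subsequence, at every $\tau\in(0,1)$ with $\rho(\tau)>0$, the process $\xi_N^\tau$ converges to the sine process of intensity $\rho(\tau)$ and the conclusions of the Corollary hold.
\end{theorem}

\begin{proof}
The functions $V^m_\alpha$ now do not depend on $\alpha$. Integrate \eqref{density} over the rows $1,\dots,k-1$ in turn. At each step, the integral of a determinant of functions of one variable over an interlacing row is the determinant of their antiderivatives vanishing at $0$, up to sign. The constant function is adjoined when the number of free entries grows. Treating the other rows by reflection, we find that the arrival times have density
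\[
\det(F_i(s_j))_{i,j=1}^n\,\det(G_i(s_j))_{i,j=1}^n
\]
for some real continuous functions $F_i,G_i$ on $[0,1]$. Neither determinant vanishes for $0<s_1<\dots<s_n<1$, since each is a nonzero multiple of the integral of a positive function. So $(F_i)$ and $(G_i)$ are Chebyshev systems on $(0,1)$. We use two standard properties of such systems~\cite{KSt}. A nontrivial real combination of the $F_i$ has at most $n-1$ zeros. A piecewise continuous function with finitely many zeros that is orthogonal to all the $G_i$ changes sign at least $n$ times.

Let $\mathcal N=\#\{j:s_j\le\tau\}$, and let $\chi_z(s)$ equal $z$ for $s\le\tau$ and $1$ for $s>\tau$. By Andr\'eief's identity,
\[
\E z^{\mathcal N}=\det\Big(\int_0^1\chi_zF_iG_j\,ds\Big)_{i,j=1}^n.
\]
Suppose that this vanishes at some $z\notin(-\infty,0]$. Then there is a nontrivial complex combination $F$ of the $F_i$ such that $\chi_zF$ is orthogonal to all the $G_j$. So for almost every $\vartheta\in[0,2\pi)$, the function $\re(e^{\ii\vartheta}\chi_zF)$ has at least $n$ sign changes.

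Now average over $\vartheta$. Shifting $\vartheta$ by $\arg z$ on $(0,\tau)$ shows that the mean number of zeros of this function in $(0,1)\setminus\{\tau\}$ equals that of $\re(e^{\ii\vartheta}F)$. This mean is at most $n-1$, and at most $n-2$ if $F(\tau)=0$. If $F(\tau)\ne0$, a sign change at $\tau$ occurs for a fraction $|\arg z|/\pi<1$ of the angles. In both cases the mean number of sign changes is less than $n$, a contradiction.

Thus the polynomial $\E z^{\mathcal N}$ has only real nonpositive zeros. It follows that $\mathcal N$ is distributed as a sum of at most $n$ independent Bernoulli variables, and its variance is at most $n/4$. Hence $\operatorname{Var}\mu_N([0,\tau])\to0$ for every $\tau$. Any limit $\mu$ has no atoms, so $\mu([0,\tau])$ is nonrandom for every $\tau$. The remaining assertions follow from Theorem~\ref{main} and the Corollary.
\end{proof}

\end{document}
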